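# A Short Proof that the HSIC-Loss is Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the learnability theorem of Greenfeld and Shalit (2020) for the Hilbert-Schmidt Independence Criterion (HSIC) between instances and residuals. The theorem bounds the estimation error of this loss, uniformly over a hypothesis class, by the Rademacher complexity of the class. We give a short proof under the same assumptions, with the same leading constant and an explicit remainder. The proof writes HSIC as one weighted sum over pairs, symmetrizes it by subtracting two random halves of the sample, and expresses the weights as an average over permutations. It needs no higher-order U-statistics, Rademacher chaos or Gaussian comparison. It also bypasses the central lemma of the original argument, which we show to be false.

## 1. Introduction

One way to fit a model $h$ is to make its residual $Y-h(X)$ as independent of the instance $X$ as possible. Mooij et al. (2009) did so by minimizing HSIC, and Greenfeld and Shalit (2020) developed this objective into a method for learning under covariate shift. A learner sees only an estimate of HSIC, so the method requires the estimate to be accurate for all $h$ in the hypothesis class $\mathcal H$ at once.

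This is the content of the learnability theorem of Greenfeld and Shalit (2020, Theorem 8). Suppose that the instance kernel is bounded by $C_1$, and that the residual kernel is $L_\iota$-Lipschitz with values in $[0,C_2]\subseteq[0,1]$. The theorem says that with probability at least $1-\delta$, the estimation error of every $h\in\mathcal H$ is at most

$$
3C_1\left(4L_\iota\mathcal R_n(\mathcal H)+O\left(\sqrt{\frac{\ln(1/\delta)}{n}}\right)\right)+3C_2C_1\sqrt{\frac{\ln(2/\delta)}{2n}},\tag{1}
$$

where $\mathcal R_n(\mathcal H)$ is the empirical Rademacher complexity.

The original argument expands the estimator into U-statistics of orders two, three and four. Three separate calculations then reduce their errors to the errors in two kernel averages, one over instances and one over residuals. Finally, a bound for independent samples is applied to the overlapping pairs of sample points.

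A toy example shows why a different route is needed. Let the instance kernel depend on a fair sign $A$, and let the residual be a fair sign $B$ correlated with $A$. The two kernel averages have errors of order $1/n$. HSIC, however, measures the correlation of $A$ and $B$, and has an error of order $1/\sqrt n$. So the reduction fails (details are in Appendix A.2).

Our approach is to leave the estimator unexpanded. Only the residual kernel depends on $h$, so everything else can be treated as a matrix of weights.

Relative to Greenfeld and Shalit (2020), this paper contributes the following:

1. We prove (1), including the coefficient $12C_1L_\iota$, from two lemmas of a few lines each. The only outside results used are the three textbook facts in Section 2.3.
2. We make the remainder explicit. It does not depend on $L_\iota$ or on the range of the hypotheses.
3. We deduce a finite-sample form of their covariate shift bound, restoring a square root missing from its original statement.

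## 2. Background and Setup

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)\in\mathcal X\times\mathbb R$, with $n\ge2$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. For a class $\mathcal H$ of real functions on $\mathcal X$, define

$$
\mathcal R_n(\mathcal H)=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(x_i).
$$

Sums over $i\ne j$ run over ordered pairs. As usual, all suprema are assumed measurable.

### 2.1 RKHS Background

Let $l$ be a positive definite kernel on instances and $k$ a positive definite kernel on residuals. Denote their separable reproducing kernel Hilbert spaces by $\mathcal F$ and $\mathcal G$, and their feature maps by $\phi$ and $\psi$. Set $C_1=\sup l$ and $C_2=\sup k$, both finite. We write

$$
\mu=\mathbb E\,\phi(X),\qquad \hat\mu=\frac1n\sum_i\phi(x_i),\qquad k_h(z,z')=k\big(y-h(x),\,y'-h(x')\big).
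$$

### 2.2 HSIC

The HSIC-loss of $h$ is the squared Hilbert-Schmidt norm of the cross-covariance operator $C_h=\mathbb E[(\phi(X)-\mu)\otimes\psi(Y-h(X))]$ (Gretton et al., 2005). Taking the inner product of $C_h$ with itself gives, for independent copies $z,z'$ of $(X,Y)$,

$$
\mathrm{HSIC}(h)=\mathbb E\big[w(x,x')\,k_h(z,z')\big],\qquad w(x,x')=\langle\phi(x)-\mu,\,\phi(x')-\mu\rangle.\tag{2}
$$

The estimator is $(n-1)^{-2}\operatorname{tr}(K_hHGH)$. Here $K_h$ and $G$ are the Gram matrices of the residuals and the instances, and $H=I-\frac1n\mathbf 1\mathbf 1^\top$. With $W=HGH$, this reads

$$
\widehat{\mathrm{HSIC}}(h)=\frac1{(n-1)^2}\sum_{i,j}W_{ij}\,k_h(z_i,z_j),\qquad W_{ij}=\langle\phi(x_i)-\hat\mu,\,\phi(x_j)-\hat\mu\rangle.\tag{3}
$$

### 2.3 Standard Tools

**Contraction** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). If $T\subset\mathbb R^n$ and $g_1,\dots,g_n:\mathbb R\to\mathbb R$ are $L$-Lipschitz, then
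$$\mathbb E_\sigma\sup_{t\in T}\sum_i\sigma_ig_i(t_i)\le L\,\mathbb E_\sigma\sup_{t\in T}\sum_i\sigma_it_i.$$

**Bounded differences** (McDiarmid, 1989). Suppose that replacing any one $z_i$ changes $\Phi(z_1,\dots,z_n)$ by at most $c/n$. Then $\Phi\le\mathbb E\Phi+c\sqrt{\ln(1/\delta)/(2n)}$ with probability at least $1-\delta$.

**Birkhoff's theorem** (Birkhoff, 1946). Let $M$ be a non-negative square matrix whose rows and columns all sum to one. Then there is a random permutation $\pi$ with $\Pr(\pi(i)=j)=M_{ij}$ for all $i,j$.

## 3. Proposed Method

For an ordinary loss, a Rademacher bound is proved by symmetrization, contraction and concentration. We keep these three steps, and adapt the first two to sums over pairs.

For symmetrization, the signs $\sigma_i$ split the sample into two halves. We subtract the pairs inside one half from the pairs inside the other. Since

$$
(1+\sigma_i)(1+\sigma_j)-(1-\sigma_i)(1-\sigma_j)=2(\sigma_i+\sigma_j),\tag{4}
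$$

the products of signs cancel. What remains is an ordinary Rademacher sum over all $n$ points.

For contraction, the obstacle is that each sign multiplies a whole row $\sum_jW_{ij}k_h(z_i,z_j)$, which involves $n$ values of $h$. Birkhoff's theorem lets each $i$ draw a single partner $\pi(i)$, with no partner drawn twice. The $i$-th term then depends on $h$ only through the scalar $h(x_i)-h(x_{\pi(i)})$.

The first step costs a factor $4$, and the second a factor $2L_\iota$. The mean absolute weight in any row of $W$ is at most $\frac32C_1$. The product of these three numbers is the coefficient $12C_1L_\iota$ in (1).

## 4. Theoretical Results

We adopt the assumptions of Greenfeld and Shalit (2020). The kernel $k$ takes values in $[0,1]$, and

$$
k_h(z,z')=\iota\big(h(x)-h(x'),\,y-y'\big),\tag{5}
$$

where $\iota(\cdot,v)$ is $L_\iota$-Lipschitz for every $v$. The kernel $l$ may take negative values, and the distribution of $(X,Y)$ is arbitrary.

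We begin with the two lemmas. Complete proofs of the lemmas and of the theorem are in Appendix A.1.

**Lemma 1 (Symmetrization).** *Let $(f_h)_{h\in\mathcal H}$ be uniformly bounded symmetric functions with $\mathbb Ef_h(z_1,z_2)=0$. Then*

$$
\mathbb E\sup_h\sum_{i\ne j}f_h(z_i,z_j)\le4\,\mathbb E\sup_h\sum_{i\ne j}\sigma_if_h(z_i,z_j).
$$

**Lemma 2 (Contraction for pairs).** *Fix the sample, and let $D>0$ satisfy $\sum_j|W_{ij}|\le D$ for all $i$. Then*

$$
\mathbb E_\sigma\sup_h\sum_{i\ne j}\sigma_iW_{ij}\,k_h(z_i,z_j)\le2nDL_\iota\,\mathcal R_n(\mathcal H).
$$

### 4.1 Learnability: Uniform Convergence

**Theorem 3.** *For every $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sup_{h\in\mathcal H}\Big|\mathrm{HSIC}(h)-\widehat{\mathrm{HSIC}}(h)\Big|\le12\,C_1L_\iota\,\mathcal R_n(\mathcal H)+125\,C_1C_2\sqrt{\frac{\ln(2/\delta)}n}.\tag{6}
$$

*The same statement holds with $\mathbb E\mathcal R_n(\mathcal H)$ in place of $\mathcal R_n(\mathcal H)$.*

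This proves (1), with the $O(\cdot)$ read in the customary way, for $\delta$ bounded away from $1$. For instance, when $\delta\le1/2$ we have $\ln(2/\delta)\le2\ln(1/\delta)$. Since $C_2\le1$, the last term of (6) is then at most $3C_1\cdot59\sqrt{\ln(1/\delta)/n}$. We have not optimized the constants.

### 4.2 Robustness Against Covariate Shift

Call a target distribution *admissible* if it has the same conditional law of $Y$ given $X$ as the source, and its density ratio $s=dP_{\rm target}/dP_{\rm source}$ lies in $\mathcal F$ with $\|s\|_{\mathcal F}\le M_{\mathcal F}$. Let $\Delta$ denote the right-hand side of (6).

**Corollary 4.** *On the event (6), for every $h\in\mathcal H$, every admissible target and every $\ell\in\mathcal G$ with $\|\ell\|_{\mathcal G}\le M_{\mathcal G}$,*

$$
\begin{aligned}
\big|\mathbb E_{\rm target}\,\ell(Y-h(X))-\mathbb E_{\rm source}\,\ell(Y-h(X))\big|
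&\le M_{\mathcal F}M_{\mathcal G}\sqrt{\mathrm{HSIC}(h)}\\
&\le M_{\mathcal F}M_{\mathcal G}\sqrt{\widehat{\mathrm{HSIC}}(h)+\Delta}.
\end{aligned}
$$

*Proof.* Under the source distribution $\mathbb E\,s(X)=1$. Hence the difference of expectations equals $\operatorname{Cov}[s(X),\ell(Y-h(X))]=\langle s,C_h\ell\rangle$. Bound the operator norm of $C_h$ by its Hilbert-Schmidt norm, and apply (6). ∎

The argument for the first inequality is that of Greenfeld and Shalit (2020, Theorem 6). They state it without the square root, which Appendix A.2 shows cannot be dropped.

## 5. Related Work

The statement (1) is due to Greenfeld and Shalit (2020). So is the idea of contracting to the differences $h(x)-h(x')$ and separating the two terms at the cost of a factor $2$, which we reuse in Lemma 2. Gretton et al. (2005) proved convergence for a single hypothesis, and introduced the expansion into three U-statistics. The centered forms (2) and (3) are standard.

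Other uniform bounds use different complexity measures. Maurer and Pontil (2019) treat general nonlinear statistics by an induction over coordinates followed by Slepian's inequality. Ni and Huo (2024) extend that approach to kernel statistics, including HSIC. These results are broader than ours, but they involve Gaussian complexity, which can exceed Rademacher complexity by a factor of order $\sqrt{\log n}$. Wang et al. (2025) state an HSIC bound with second-order Rademacher averages, starting from the lemma examined in Appendix A.2. We know of no earlier complete proof of (1) with its stated coefficient.

The classical treatment of U-statistics averages over partitions of the sample into independent blocks (Hoeffding, 1963; Clémençon et al., 2008). Applied to the three terms of HSIC, it produces complexities at sample sizes $\lfloor n/2\rfloor$, $\lfloor n/3\rfloor$ and $\lfloor n/4\rfloor$, and does not directly give (1). Janson (2004), Usunier et al. (2005) and London et al. (2013) generalize the blocks using graph colorings. Lemma 2 is related to these decompositions. We decompose after symmetrizing, so our permutations may depend on the data and need not produce independent pairs.

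Lemma 1 combines the usual symmetrization argument with the random selectors of Bourgain and Tzafriri's decoupling method (see Vershynin, 2018, Section 6.1), and may be known in other forms. Comparing two halves of a sample, and concentrating an error jointly with its data-dependent bound, are devices found in Bartlett et al. (2002).

## 6. Conclusion

Once the centering is absorbed into a matrix of weights, the HSIC-loss can be analyzed by the same three steps as an ordinary Lipschitz loss. This establishes the learnability theorem of Greenfeld and Shalit with its original leading constant. Like that theorem, our argument concerns real-valued hypotheses. For vector-valued residuals, Lemma 1 still applies, but Lemma 2 would need a vector contraction inequality.

## A. Appendix

### A.1 Proofs

#### A.1.1 Proof of Lemma 1

Let
$$Q_h^\pm=\sum_{i\ne j}(1\pm\sigma_i)(1\pm\sigma_j)f_h(z_i,z_j).$$
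Averaging over the signs gives $\mathbb E_\sigma Q_h^+=\sum_{i\ne j}f_h(z_i,z_j)$.

Now condition on $\sigma$ and on the points $z_i$ with $\sigma_i=1$. This determines $Q_h^+$. The sum $Q_h^-$ involves only the other points, so its conditional mean is zero. Two applications of Jensen's inequality give

$$
\mathbb E\sup_h\sum_{i\ne j}f_h(z_i,z_j)\le\mathbb E\sup_hQ_h^+\le\mathbb E\sup_h\,(Q_h^+-Q_h^-).
$$

By (4) and the symmetry of $f_h$, we have $Q_h^+-Q_h^-=4\sum_{i\ne j}\sigma_if_h(z_i,z_j)$. ∎

#### A.1.2 Proof of Lemma 2

The matrix $(|W_{ij}|/D)$ is symmetric with row sums at most one, so increasing its diagonal makes all row and column sums equal to one. Birkhoff's theorem gives a random permutation $\pi$, independent of $\sigma$, with $\Pr(\pi(i)=j)=|W_{ij}|/D$ for $i\ne j$. Put $s_{ij}=\operatorname{sign}W_{ij}$ for $i\ne j$, and $s_{ii}=0$. Then

$$
\sum_{i\ne j}\sigma_iW_{ij}\,k_h(z_i,z_j)=D\,\mathbb E_\pi\sum_i\sigma_i\,s_{i\pi(i)}\,k_h(z_i,z_{\pi(i)}).
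$$

Take $\mathbb E_\sigma\sup_h$ and move $\mathbb E_\pi$ outside the supremum. For each fixed $\pi$, use (5) and apply contraction with $g_i(t)=s_{i\pi(i)}\,\iota(t,y_i-y_{\pi(i)})$. The result is at most

$$
DL_\iota\,\mathbb E_\pi\mathbb E_\sigma\sup_h\sum_i\sigma_i\big(h(x_i)-h(x_{\pi(i)})\big)\le2nDL_\iota\,\mathcal R_n(\mathcal H).
$$

In the last step we split the supremum in two. Each part has mean $n\mathcal R_n(\mathcal H)$, because permuting and negating the signs preserves their distribution. ∎

#### A.1.3 Proof of Theorem 3

The claim is trivial if $C_1C_2=0$. Otherwise divide $l$ by $C_1$, and divide $k$ and $L_\iota$ by $C_2$. This divides both sides of (6) by $C_1C_2$, so we may assume $C_1=C_2=1$.

Then $\|\phi\|\le1$ and $|w|\le4$. By (2) and Cauchy-Schwarz, $0\le\mathrm{HSIC}(h)\le\mathbb E\|\phi(X)-\mu\|^2\le1$.

**The weights.** Let $t=\|\hat\mu\|\le1$. We have $\|\phi(x_i)-\hat\mu\|\le1+t$ and $\frac1n\sum_j\|\phi(x_j)-\hat\mu\|^2\le1-t^2$. Therefore $\operatorname{tr}W\le n$. Cauchy-Schwarz gives $\sum_{i,j}|W_{ij}|\le n^2$, and also

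$$
\frac1n\sum_j|W_{ij}|\le(1+t)\sqrt{1-t^2}\le1+t\sqrt{1-t^2}\le\frac32.\tag{7}
$$

Put $\eta=4\|\hat\mu-\mu\|$. Since $\mathbb E\|\hat\mu-\mu\|^2\le1/n$, we have $\mathbb E\eta\le4/\sqrt n$. Replacing $\mu$ by $\hat\mu$ in one argument of the inner product at a time shows that

$$
|w(x_i,x_j)-W_{ij}|\le\eta.\tag{8}
$$

**Symmetrization.** Let $f_h(z,z')=w(x,x')k_h(z,z')-\mathrm{HSIC}(h)$. This function is symmetric, and has mean zero by (2). Fix $\tau\in\{-1,1\}$ and define

$$
U=\sup_h\frac\tau{n^2}\sum_{i\ne j}f_h(z_i,z_j),\qquad V=\mathbb E_\sigma\sup_h\frac\tau{n^2}\sum_{i\ne j}\sigma_if_h(z_i,z_j).
$$

Lemma 1, applied to $\tau f_h$, gives $\mathbb EU\le4\,\mathbb EV$.

To compare $U$ with the estimation error, make three changes in (3):

- Replace $(n-1)^{-2}$ by $n^{-2}$. This changes the value by at most $n^2/(n-1)^2-1\le6/n$.
- Drop the diagonal. This changes it by at most $\operatorname{tr}W/n^2\le1/n$.
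- Replace $W_{ij}$ by $w(x_i,x_j)$. By (8), this changes it by at most $\eta$.

The resulting expression is $n^{-2}\sum_{i\ne j}f_h(z_i,z_j)+(1-\frac1n)\mathrm{HSIC}(h)$. Hence

$$
\sup_h\,\tau\big(\widehat{\mathrm{HSIC}}(h)-\mathrm{HSIC}(h)\big)\le U+\eta+\frac8n.\tag{9}
$$

**Contraction.** By (8), $f_h(z_i,z_j)$ is within $\eta$ of $W_{ij}k_h(z_i,z_j)-\mathrm{HSIC}(h)$. The term $\mathrm{HSIC}(h)$ contributes at most $\frac1n\mathbb E|\sum_i\sigma_i|\le1/\sqrt n$ to $V$. For the other term, absorb $\tau$ into the signs and apply Lemma 2 with $D=3n/2$, as (7) permits. This gives

$$
V\le3L_\iota\mathcal R_n(\mathcal H)+\eta+\frac1{\sqrt n}.\tag{10}
$$

**Concentration.** Let $\Phi=U-4V+5\eta$, so that $\mathbb E\Phi\le20/\sqrt n$. Replacing one sample point changes fewer than $2n$ of the values $f_h(z_i,z_j)$, each by at most $8$. So $U$ and $V$ each change by at most $16/n$, while $\eta$ changes by at most $8/n$. Thus $\Phi$ changes by at most $120/n$.

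By (9), (10) and bounded differences, with probability at least $1-\delta/2$,

$$
\begin{aligned}
\sup_h\,\tau\big(\widehat{\mathrm{HSIC}}(h)-\mathrm{HSIC}(h)\big)
&\le12L_\iota\mathcal R_n(\mathcal H)+\Phi+\frac4{\sqrt n}+\frac8n\\
&\le12L_\iota\mathcal R_n(\mathcal H)+\frac{30}{\sqrt n}+120\sqrt{\frac{\ln(2/\delta)}{2n}}.
\end{aligned}
$$

Since $\sqrt{\ln(2/\delta)}>0.8$, the last two terms sum to at most $125\sqrt{\ln(2/\delta)/n}$. A union bound over $\tau=\pm1$ proves (6).

For the version with $\mathbb E\mathcal R_n(\mathcal H)$, take expectations in (10) to get $\mathbb E[U+\eta]\le12L_\iota\mathbb E\mathcal R_n(\mathcal H)+24/\sqrt n$. Then apply bounded differences to $U+\eta$, with $c=24$, in (9). ∎

### A.2 The Toy Example

This section is not used in the proofs above.

Let $X=(A,B)$, where $A$ and $B$ are fair signs with $\mathbb E[AB]=1/2$. Let $Y=B$ and $\mathcal H=\{0\}$. Take $l(x,x')=1+aa'$ and $k(r,r')=e^{-(r-r')^2}$. On $\{-1,1\}$ we have $k(b,b')=1-\beta+\beta bb'$, with $\beta=(1-e^{-4})/2$. Equations (2) and (3) give

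$$
\mathrm{HSIC}(0)=\frac\beta4,\qquad\widehat{\mathrm{HSIC}}(0)=\beta\Big(\frac1{n-1}\sum_i(a_i-\bar a)b_i\Big)^2.
$$

By the central limit theorem and the delta method, $\sqrt n\,\big(\widehat{\mathrm{HSIC}}(0)-\mathrm{HSIC}(0)\big)$ converges in law to $N(0,3\beta^2/4)$.

Lemma 9 of Greenfeld and Shalit (2020) bounds the estimation error by constant multiples of the errors in the off-diagonal averages of $l$ and $k$. Here those two errors are

$$
\frac{|(\sum_ia_i)^2-n|}{n(n-1)}\qquad\text{and}\qquad\beta\,\frac{|(\sum_ib_i)^2-n|}{n(n-1)}.
$$

Both have expectation $O(1/n)$. The inequality of that lemma therefore fails with probability tending to one, even if an $O(1/n)$ term is added to it.

The same example shows that Corollary 4 needs its square root. The density ratio $s(x)=1+a$ has norm $\sqrt2$ in $\mathcal F$, and the loss $\ell=k(\cdot,1)$ has norm $1$ in $\mathcal G$. Passing from source to target raises the expected loss by $\mathbb E[A\,\ell(B)]=\beta/2$. This exceeds $\sqrt2\cdot\mathrm{HSIC}(0)=\sqrt2\,\beta/4$.
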